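# Guarded MEC: Efficient Semi-Supervised Mean Estimation at Exponentially High Confidence under Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions on unlabeled data can lower the asymptotic variance of a mean estimate, but a variance says little about how often the estimate fails badly. Lee and Kim (2026a) prove a central limit theorem for machine-learning-assisted generalized entropy calibration (MEC), assuming a vanishing projection error and four regularity conditions. We strengthen this theorem by clipping MEC to a data-driven interval. For square-integrable outcomes and predictors, the clipped estimator is asymptotically efficient with no conditions on its weights. Up to an arbitrarily small slack, it also has the sub-Gaussian error bound of the efficient variance at every failure probability $\delta\to0$ with $\log(1/\delta)=o(n)$. This bound is uniform over distributions whose signal exceeds a threshold, and the order of the threshold is sharp. Without the threshold, we determine the exact minimax error. If the outcome and residual standard deviations are at most $v$ and $\sigma$, it is $(1+o(1))\sqrt{v(v+\sigma)\log(1/\delta)/n}$ for every unlabeled sample size $N\ge n$.

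## 1. Introduction

Semi-supervised inference supplements a few expensive labels with many cheap covariates. Prediction-powered inference (PPI; Angelopoulos et al., 2023a) does so by averaging machine-learning predictions and correcting the average with labeled residuals. PPI++ (Angelopoulos et al., 2023b) tunes the weight on the predictions, and cross-prediction (Zrnic and Candès, 2024) allows the predictor to be trained on the same labels.

MEC (Lee and Kim, 2026a) reweights the labeled sample to balance an intercept and a cross-fitted predictor. Its main result, Theorem 5.2 of that paper, gives an oracle normal limit whenever some affine function of the predictor approaches the regression function. That result concerns one distribution and a fixed confidence level. Under its hypotheses, the error of MEC can still have polynomial tails (Proposition 5.4).

Without covariates, a much stronger guarantee is known. Under finite variance alone, the estimator of Lee and Valiant (2020) has error at most $(1+o(1))\sigma_Y\sqrt{2\log(1/\delta)/n}$ with probability $1-\delta$. We ask how far a learned predictor, correct only up to an unknown affine map, can reduce the factor $\sigma_Y$. The answer has three parts.

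1. **For a fixed distribution, the whole semiparametric gain is attainable.** Our guarded estimator (GMEC) satisfies both the efficient central limit theorem and the efficient sub-Gaussian bound. The projection error need only vanish in probability, with no rate (Theorem 5.1).
2. **The gain is uniform above a signal threshold.** The bound holds in finite samples once the $L_1$ size of the signal dominates the projection error and $\sigma_Y\sqrt{\log(1/\delta)/n}$ (Theorem 5.2). No variance has to be known.
3. **Over all finite-variance distributions, a different constant is optimal.** Write the residual standard deviation as $\sigma_Y\cos\varphi$. With unlimited unlabeled data, efficiency theory suggests the factor $\sigma_Y\cos\varphi$. The minimax factor is $\sigma_Y\cos(\varphi/2)$, and it is attained already with $N=n$ (Theorem 5.3).

Section 2 fixes the setting and Section 3 discusses earlier results. Section 4 constructs the estimators and Section 5 states their properties. Sections 6 and 7 discuss scope and open questions. All proofs are in the Appendix.

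## 2. Basic setup

Let $(X,Y)\sim P$ with $0<\sigma_Y^2=\operatorname{Var}(Y)<\infty$, and let $m_0(x)=\mathbb E[Y\mid X=x]$. The target is $\theta_0=\mathbb E[Y]$. We observe $n$ i.i.d. labeled pairs, indexed by $S$, and an independent sample of $N\ge n$ i.i.d. covariates, indexed by $U$. The norm of $L_2(P)$ is $\|\cdot\|$. For a failure probability $\delta$, put
$$
L=\log(1/\delta),\qquad \xi=\sqrt{L/n},\qquad \rho=\frac{n}{n+N}.
$$

Fix $K\ge2$, assumed for simplicity to divide $n$ and $N$. Split the samples into equal folds $S_1,\dots,S_K$ and $U_1,\dots,U_K$. The predictor $\widehat m^{(k)}\in L_2(P_X)$ is trained on $S\setminus S_k$. Let $g_k$ be the projection of $m_0$ onto $W_k=\operatorname{span}\{1,\widehat m^{(k)}\}$. For a deterministic $g\in L_2(P_X)$, define
$$
\mathcal E(g)=\max_k\|g_k-g\|,\qquad \tau(g)=\mathbb E|g(X)-\theta_0|,\qquad V(g)=\rho\sigma_Y^2+(1-\rho)\|Y-g\|^2 .
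$$
Thus $\mathcal E(m_0)$ is the projection error of Lee and Kim, read fold by fold. The efficiency bound for this design, on the $\sqrt n$ scale, is
$$
V_{\rm eff}=V(m_0)=\operatorname{Var}(Y-m_0)+\rho\operatorname{Var}(m_0);
$$
see Zhang, Brown and Cai (2019) and van der Laan and van der Laan (2026, Proposition 1).

## 3. Related works

### 3.1 Calibration and prediction-powered inference

Lee and Kim (2026a) assume $n/N\to f\in(0,1)$ and a vanishing projection error. They also assume a square-integrable basis (A1), a bounded Bregman divergence of the weights (A2), a nonsingular Gram limit (A3), and a dual solution of order $n^{-1/2}$ (A4). On the $\sqrt n$ scale, their limiting variance is $\operatorname{Var}(Y-m_0)+f\operatorname{Var}(m_0)$. This is the efficiency bound when the labeled units are among the $N$ covariates. For independent samples, pooling the covariates replaces $f$ by $f/(1+f)$. That refinement is known, and we adopt it.

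Later work extends the first-order theory in several directions. These include estimating equations (Lee and Kim, 2026b), isotonic and spline recalibration (van der Laan and van der Laan, 2026; Lu, He and Li, 2026), misspecified limits of the learner (Chernozhukov et al., 2026), and nonregular cross-fitting (Fava, 2026). Qiu (2025) gives Berry–Esseen-type bounds for related estimators. Normal approximations of this kind do not control exponentially small failure probabilities.

### 3.2 High-confidence mean estimation

Catoni (2012) obtained the sharp sub-Gaussian constant with a known variance, and Lee and Valiant (2020) removed that requirement. Van Parys and Zwart (2026) study optimal heavy-tailed mean estimators through convex analysis. These results use no auxiliary variable. Finite-sample bounds for control variates appear in Zhao, Yeh and Ermon (2020) and Leluc, Portier and Segers (2021). We know of no earlier sharp high-confidence constant for an unknown slope under second moments alone.

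Our proofs borrow several ideas:

- Taking the logarithm of a quadratic to obtain exponential moments is Catoni's device.
- Building an estimator from compatible pairwise tests follows Le Cam (1973) and Donoho and Liu (1991).
- Our pilot slope is a median-of-means version of the grouping estimator of Wald (1940).
- Raising a learner's confidence by medians is standard (Hsu and Sabato, 2016; Lugosi and Mendelson, 2019).
- Lower bounds from mirror-image laws with rare large values appear in Devroye et al. (2016) and van Parys and Zwart (2026).

## 4. Guarded entropy calibration

### 4.1 A clipped score

Fix an accuracy parameter $\epsilon\in(0,1/10]$. Write $\operatorname{clip}(x,I)$ for the point of the interval $I$ nearest to $x$. For $x\in\mathbb R$ and $q\ge0$, define
$$
\Psi(x,q)=\log\operatorname{clip}\big((1+x)^2+q,\ [\epsilon,1/\epsilon]\big).
$$
The construction rests on the implication
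$$
\sqrt{qq'}\ge x^2\quad\Longrightarrow\quad\Psi(x,q)+\Psi(-x,q')\ge0. \tag{1}
$$
Indeed, Cauchy–Schwarz gives $\{(1+x)^2+q\}\{(1-x)^2+q'\}\ge(|1-x^2|+x^2)^2\ge1$. Symmetric clipping of the two logarithms preserves a nonnegative sum.

### 4.2 The guarded MEC estimator

Let $J=2\lceil8L\rceil+1$. The median of means, written $\operatorname{mom}$, is the median of the averages over $J$ equal blocks. Remainders are discarded whenever a sample is split. Let $R\ge1$ be a truncation level.

**Step 1: Pilot fit.** Split $S_k$ into three equal parts.

- On the first, compute $\widehat a_k=\operatorname{mom}(Y)$ and $\widehat\mu_k=\operatorname{mom}(\widehat m^{(k)})$. Define the functions $y_k=Y-\widehat a_k$ and $z_k=\widehat m^{(k)}-\widehat\mu_k$.
- On the second, compute $\widehat\tau_k=\operatorname{mom}|z_k|$ and $\widehat\nu_k=\operatorname{mom}|y_k|$. Put $\phi_k=\operatorname{clip}(z_k,[-R\widehat\tau_k,R\widehat\tau_k])$.
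- On the third, compute $\widehat A_k=\operatorname{mom}(y_k\phi_k)$ and $\widehat B_k=\operatorname{mom}(z_k\phi_k)$.

Set $\widehat r_k=(\widehat A_k/\widehat B_k)z_k$ if $\widehat B_k>0$ and $|\widehat A_k|>R^2\xi\widehat\tau_k\widehat\nu_k$. Otherwise set $\widehat r_k=0$. Let $\widehat a=K^{-1}\sum_k\widehat a_k$.

**Step 2: Calibration.** Let $G$ be any $C^2$ generator on $(0,\infty)$ with $G''>0$, and let $P_I$ denote the average over an index set $I$. In fold $k$, choose positive weights minimizing $\sum_{j\in S_k}\{G(\omega_j)-G(1)-G'(1)(\omega_j-1)\}$ subject to
$$
P_{S_k}(\omega h)=\rho P_{S_k}h+(1-\rho)P_{U_k}h,\qquad h=(1,\widehat r_k)^\top .
$$
Use unit weights if there is no minimizer. Put $\widetilde\theta=n^{-1}\sum_{j\in S}\omega_jY_j$. This is MEC, applied fold by fold with pooled totals: whenever $\widehat r_k\ne0$, the basis spans $W_k$.

**Step 3: Guard.** Define
$$
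x_j=\frac{Y_j-\widehat a_k-(1-\rho)\widehat r_k(X_j)}{n}\quad(j\in S_k),\qquad x_i=\frac{(1-\rho)\widehat r_k(X_i)}{N}\quad(i\in U_k).
$$
Let $\ell=\sqrt{2(1+\epsilon)L}$. For $s,s'>0$, put $\lambda=\ell/(s+s')$ and
$$
T^\pm(s,s')=\frac1{2\lambda}\sum_{i\in S\cup U}\Psi\Big(\pm\lambda x_i,\ \frac{s'}{s}\lambda^2x_i^2\Big)+\frac{\ell(s-s')}4+\epsilon\ell s .
$$
With $H^\pm=\inf_s\sup_{s'}T^\pm(s,s')$, the estimator is
$$
\widehat\theta_{\rm GMEC}=\operatorname{clip}\big(\widetilde\theta,\ [\widehat a-H^-,\ \widehat a+H^+]\big). \tag{2}
$$
The numbers $s$ and $s'$ are competing guesses for the standard error. By (1), any two guesses yield compatible bounds, so the interval is never empty. The correct guess confines it to a neighborhood of $\theta_0$.

### 4.3 Raising the confidence of the learner

A learner that converges in probability may fail with probability far above $\delta$. Its *median version* is defined as follows. Split the training set into $J$ equal blocks. In each block, train the learner on one half. On the other half, regress $Y$ on an intercept and the learner's output, using slope zero if the design is singular. Return the pointwise median of the $J$ fitted functions.

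### 4.4 A guard for an unidentified slope

A weak signal may not reveal the slope, or even its sign. We then let slopes compete in place of standard errors. Suppose bounds $0<\sigma\le v$ on the residual and outcome standard deviations are given. Keep a subset $U_k'\subset U_k$ of size $n/K$, and put $\lambda=\sqrt{L/\{nv(v+\sigma)\}}$. For $b\in\mathbb R$ and $t,\alpha\in[0,1]$, define the functions
$$
c=\frac{tbz_k}2,\qquad q=c^2+(1-\alpha)\frac\sigma v\,y_k^2+\alpha\frac v\sigma\,(y_k-bz_k)^2 .
$$
Evaluate them at the observations to form
$$
Z_k^\pm(b;t,\alpha)=\sum_{S_k}\Psi\big(\pm\lambda(y_k-c),\lambda^2q\big)+\sum_{U_k'}\Psi\big(\pm\lambda c,\lambda^2c^2\big).
$$
With $F^\pm=(2n\lambda)^{-1}\sum_k\inf_b\sup_{t,\alpha}Z_k^\pm(b;t,\alpha)$, set
$$
\widehat\theta_{v,\sigma}=\operatorname{clip}\big(\widetilde\theta,\ [\widehat a-F^-,\ \widehat a+F^+]\big). \tag{3}
$$

## 5. Statistical properties

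### 5.1 Efficiency at fixed and at exponentially high confidence

The first theorem strengthens Theorem 5.2(ii) of Lee and Kim (2026a).

**Theorem 5.1.** *Fix $P$, $K$ and $\epsilon$. Consider a learner with square-integrable output $\widehat m$. Suppose that, as its training size grows, the projection of $m_0$ onto $\operatorname{span}\{1,\widehat m\}$ converges in $L_2(P_X)$, in probability, to a deterministic $g_*$. Assume that $g_*=m_0$ or that $g_*$ is nonconstant.*

*Let $N\ge n\to\infty$ with $\liminf V(g_*)>0$. Let $L\to\infty$ with $L=o(n)$, take $R=\xi^{-1/4}$, and use the median version of the learner. Then:*

**(i) Asymptotic normality.** *We have $\mathbb P(\widehat\theta_{\rm GMEC}=\widetilde\theta)\to1$, $\;n\sum_ix_i^2-V(g_*)\to0$ in probability, and*
$$
\sqrt{n/V(g_*)}\,(\widehat\theta_{\rm GMEC}-\theta_0)\xrightarrow{d}\mathcal N(0,1).
$$
*This part also holds for the original learner.*

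**(ii) Sub-Gaussian deviations.** *For all sufficiently large $n$,*
$$
\mathbb P\left\{|\widehat\theta_{\rm GMEC}-\theta_0|>\big(\sqrt{V(g_*)}+6\epsilon\sigma_Y\big)\sqrt{\frac{2\log(1/\delta)}n}\right\}\le\delta .
$$

The case $g_*=m_0$ is the projection-error hypothesis of Lee and Kim, and gives $V(g_*)=V_{\rm eff}$. Conditions A2–A4 are not assumed, and $n/N\to0$ is allowed. The condition $\liminf V(g_*)>0$ is automatic when $n/N\to f>0$. The variance in (i) is the familiar one. What is new is that the same estimator also satisfies (ii), with no further moments and no rate for the learner.

### 5.2 A uniform finite-sample bound

**Theorem 5.2.** *For every $K$ and $\epsilon$ there is $\eta>0$ with the following property. Let $1/\eta\le L\le\eta n$, $N\ge n$ and $R\ge1$. For every $P$ and every learner as in Section 2, with probability at least $1-\delta$, the condition*
$$
\mathcal E(m_0)+R^2\sigma_Y\sqrt{L/n}\ \le\ \eta\,\mathbb E|m_0(X)-\theta_0| \tag{4}
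$$
*implies*
$$
|\widehat\theta_{\rm GMEC}-\theta_0|\le\big(\sqrt{V_{\rm eff}}+6\epsilon\sigma_Y\big)\sqrt{\frac{2\log(1/\delta)}n}. \tag{5}
$$

The constant $\eta$ depends on neither $P$ nor the learner. There is no condition on kurtosis, conditional variance or uniform integrability. The choice $R=1$ gives the weakest condition (4).

### 5.3 The exact minimax error

We now remove the signal condition. The efficiency bound is then no longer attainable.

**Theorem 5.3.** *Let $0<\sigma\le v$. There is $\eta=\eta(K,\epsilon,v/\sigma)>0$ such that the following holds whenever $1/\eta\le L\le\eta n$ and $N\ge n$. Put*
$$
r_*=\sqrt{\frac{v(v+\sigma)\log(1/\delta)}n}.
$$

**(i) Upper bound.** *Take any $P$, any learner, and any deterministic $g$ with $\sigma_Y\le v$ and $\|Y-g\|\le\sigma$. With probability at least $1-\delta$, the condition $\mathcal E(g)\le\eta v$ implies*
$$
|\widehat\theta_{v,\sigma}-\theta_0|\le(1+4\epsilon)\,r_*.
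$$

**(ii) Lower bound.** *There are two laws with the same $P_X$, each with $\sigma_Y\le v$ and $\|Y-m_0\|\le\sigma$, for which the predictor $\widehat m(x)=x$ has zero projection error. Every estimator $\widehat\theta$, even one that knows $P_X$, satisfies*
$$
\mathbb P\{|\widehat\theta-\theta_0|\ge(1-\epsilon)\,r_*\}>\delta
$$
*under at least one of them.*

Taking $g=m_0$ covers cross-fitted learners with small projection error. For a pre-trained predictor, take $g$ to be the best affine fit. Then $\mathcal E(g)=0$, and (i) requires only the two variance bounds. In that setting the minimax error is $(1+o(1))r_*$ as $L\to\infty$ and $L/n\to0$.

The table lists the optimal $V$ in an error bound of the form $\sqrt{2V\log(1/\delta)/n}$.

| Setting | Optimal $V$ |
|---|---|
| Labels only | $v^2$ |
| Predictor, any $N\ge n$, no signal condition | $v(v+\sigma)/2$ |
| Predictor, under condition (4) | $\rho v^2+(1-\rho)\sigma^2$ |

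If $\sigma=v\cos\varphi$, the middle entry is $v^2\cos^2(\varphi/2)$. In the worst case, therefore, a predictor that is correct up to an affine map saves at most half of the labels, however small the noise. Unlabeled points beyond the first $n$ do not change this constant.

For $0<\sigma<v$, the middle entry strictly exceeds the last, because $\rho\le1/2$. The laws in (ii) have $\sigma_Y=(1+o(1))v$ and $\tau(m_0)\ge\sigma_Y\sqrt{L/n}$. So for $R=1$ and small $\epsilon$, no estimator can guarantee (5) if the constant $\eta$ in (4) is replaced by $1$. The order $\sqrt{L/n}$ of the threshold is sharp.

The last result shows that the constant in (5) is optimal and that MEC needs a guard.

**Proposition 5.4.**

**(i)** *Let $0<\sigma<v$ and $0<r<\Phi^{-1}(1-\delta)\sqrt{\{\rho v^2+(1-\rho)\sigma^2\}/n}$. Every estimator has $\mathbb P(|\widehat\theta-\theta_0|\ge r)>\delta$ under some bivariate normal law with $\sigma_Y=v$ and $\|Y-m_0\|=\sigma$.*

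**(ii)** *There is a fixed finite-variance law and a bounded predictor with zero projection error for which the MEC estimator of Lee and Kim, with any generator, satisfies*
$$
\mathbb P(|\widehat\theta_{\rm MEC}-\theta_0|>r)\ge\tfrac12(nr)^{-3}\qquad(r\ge1/n).
$$
*Here baseline weights are used if calibration is infeasible.*

In (i), $\Phi^{-1}(1-\delta)\sim\sqrt{2L}$. By (ii), MEC satisfies no bound of order $\sqrt{L/n}$ when $4\log n\le L\le n$.

## 6. Extensions and practical considerations

**Confidence intervals.** By Theorem 5.1(i), the Wald interval with standard error $(\sum_ix_i^2)^{1/2}$ has nominal asymptotic coverage. The radius in (5) depends on unknown variances, so it is an error guarantee and not a computable interval. For a pre-trained predictor with known $(v,\sigma)$, Theorem 5.3 does give a finite-sample interval.

**Inputs.** Both estimators take $\delta$ as an input. Some dependence on $\delta$ is unavoidable under finite variance, even without covariates (Devroye et al., 2016). Only $\widehat\theta_{v,\sigma}$ needs variance bounds.

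**Constants.** The leading constants are sharp, but our proofs give a very small $\eta$. We make no claim about performance at moderate sample sizes.

## 7. Conclusion

A vanishing projection error is enough for efficiency at exponentially high confidence, once MEC is guarded. Uniformly over finite-variance laws, the efficient constant persists above a signal threshold of order $\sqrt{\log(1/\delta)/n}$. Without that threshold, the exact replacement for the efficient variance is $v(v+\sigma)/2$. We have not determined when this last constant is attainable without knowing $(v,\sigma)$, or how it changes with a growing calibration basis.

## Appendix A. Notation and auxiliary lemmas

For a possibly random function $f$, $Pf$ is its integral over a fresh observation. We write $O_i$ for observation $i$ and $|\cdot|$ for the Euclidean norm. Constants $C$ may change from line to line. Write
$$
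g_k=\theta_0+b_k\big(\widehat m^{(k)}-P\widehat m^{(k)}\big),
$$
with $b_k=0$ if the predictor is constant. Then $\|g_k-\theta_0\|\le\sigma_Y$, and $Y-g_k$ is orthogonal to $W_k$.

### A.1 An exponential inequality for cross-fitted scores

The folds are dependent through the predictors, and a union bound over folds would lose the sharp constant. We therefore treat the main term jointly over all observations, and only small remainders fold by fold.

Call the $2K$ sets $S_k,U_k$ *groups*, and fix $v\ge\sigma_Y$. For a group $I$ in fold $k$, let
$$
w_I=\big(1,\ (Y-\theta_0)/v,\ (g_k-\theta_0)/v\big)^\top,
$$
with the middle coordinate set to zero in unlabeled groups. A family of functions $(a_I)$ is *$M$-bounded* if $a_I=\sqrt{L/|I|}\,A_Iw_I$ for matrices $A_I\in[-M,M]^{4\times3}$. For $a\in\mathbb R^4$, put
$$
\psi(a)=\Psi(a_1,a_2^2+a_3^2+a_4^2),\qquad Q(a)=2a_1+(1+4\epsilon)|a|^2.
$$
We have
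$$
e^{\psi(a)}\le1+Q(a). \tag{6}
$$
This is immediate unless $1+2a_1+|a|^2<\epsilon$. In that case $|a|>1/2$, so $e^{\psi(a)}=\epsilon\le4\epsilon|a|^2\le 1+Q(a)$.

**Lemma A.1.** *For $M\ge1$ there is $\eta=\eta(K,\epsilon,M)\in(0,1)$ with the following property. Let $L\ge1/\eta$ and let $g$ be deterministic. Outside an event of probability $\delta/2$, the condition $\mathcal E(g)\le\eta v$ implies that, for all $M$-bounded families simultaneously,*
$$
\sum_I\sum_{i\in I}\psi(a_I(O_i))\le\sum_I|I|\,PQ(a_I)+(1+\epsilon)L .
$$

*Proof.* Here $C$ depends only on $(K,\epsilon,M)$. We may assume $\|g-\theta_0\|\le2v$, since otherwise $\mathcal E(g)>v$ always. Let $w_I^\circ$ be $w_I$ with $g$ in place of $g_k$.

**Main term.** Restrict the matrix entries to an $\eta$-net of $[-M,M]$ with at most $3M/\eta\le3ML$ points. For such matrices $A_I'$, the functions $a_I'=\sqrt{L/|I|}\,A_I'w_I^\circ$ are deterministic. Independence of all observations, (6) and Markov's inequality give
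$$
\sum_I\sum_{i\in I}\psi(a_I'(O_i))\le\sum_I|I|\,PQ(a_I')+(1+\epsilon/2)L \tag{7}
$$
throughout the net, except with probability $(3ML)^{24K}e^{-(1+\epsilon/2)L}$. This is at most $\delta/4$ for small $\eta$.

**Pointwise comparison.** Fix a group, and approximate $A_I$ entrywise by $A_I'$ from the net. Put
$$
u=\sqrt{L/|I|}\,\big(\eta w_I^\circ,\ (g_k-g)/v\big)\in\mathbb R^4,\qquad \bar w=\sqrt{L/|I|}\,|w_I^\circ|,\qquad \chi=\min\{1,|u|(|u|+\bar w)\}.
$$
Then $a_I-a_I'=Bu$ for a matrix $B$ with entries in $[-M,M]$, and $|a_I'|\le C\bar w$.

The function $\psi$ is bounded and globally Lipschitz. It is smooth near zero, where its gradient is $(2,0,0,0)+O(|a|)$. Hence, for all $a,a'$,
$$
|\psi(a)-\psi(a')-2(a_1-a_1')|\le C|a-a'|(|a|+|a'|).
$$
Use this together with boundedness when $|u|\le1$, and boundedness alone when $|u|>1$. The result is
$$
\psi(a_I)\le\psi(a_I')+2(Bu)_1\mathbf 1\{|u|\le1\}+C\chi. \tag{8}
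$$
When $\|g_k-g\|\le\eta v$, we have $|I|P|u|^2\le7\eta^2L$ and $|I|P\bar w^2\le6L$. By Cauchy–Schwarz, each of
$$
|I|P\chi,\qquad |I|P\big(|u|\mathbf 1\{|u|>1\}\big),\qquad |I|\,\big|P|a_I|^2-P|a_I'|^2\big| \tag{9}
$$
is then at most $C\eta L$.

**Remainders.** Let $f$ be one of the nine functions $\chi$ and $\pm u_l\mathbf 1\{|u|\le1\}$, $1\le l\le4$. None depends on the matrices. Condition on $\widehat m^{(k)}$, and suppose $\|g_k-g\|\le\eta v$. The observations in $I$ remain i.i.d., $|f|\le1$, and $|I|Pf^2\le C\eta L$. For $\kappa>0$, apply $e^{sf}\le1+sf+e^sf^2$ with $s=3/\kappa$ to get
$$
\mathbb P\Big\{\sum_{i\in I}(f(O_i)-Pf)>\kappa L\ \Big|\ \widehat m^{(k)}\Big\}\le\exp\big(-3L+Ce^{3/\kappa}\eta L\big).
$$
For $\eta$ small in terms of $\kappa$, these exceptional events have total probability at most $18Ke^{-2L}\le\delta/4$.

**Conclusion.** Sum (8) over all observations and apply (7) and (9). This gives the claimed inequality with final term $(1+\epsilon/2)L+C(\kappa+\eta)L$. Choose $\kappa$ small, and then $\eta$. ∎

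### A.2 Accuracy of the pilot fit

For $g$ with $\|g-\theta_0\|\le\sigma_Y$ and $\tau=\tau(g)>0$, define
$$
\Delta=\begin{cases}\{\mathcal E(g)+R^2\sigma_Y\xi\}/\tau,&g=m_0,\\[3pt]
\sigma_Y\big\{\mathcal E(g)+R^2\sigma_Y\xi+\|(|g-\theta_0|-R\tau/2)_+\|\big\}/\tau^2,&g\ne m_0.\end{cases}
$$
Since $\tau\le\sigma_Y$, in both cases $\mathcal E(g)+R^2\sigma_Y\xi\le\Delta\tau$.

**Lemma A.2.** *There are $c_0,C>0$, depending only on $K$, such that the following holds for $L\ge1$ and $\xi\le c_0$. Outside an event of probability $6Ke^{-2L}$, for every $k$:*

*(a) $|\widehat a_k-\theta_0|\le C\sigma_Y\xi$, and $b_kz_k=g_k-\theta_0+\gamma_k$ for a constant $|\gamma_k|\le C\sigma_Y\xi$.*

*(b) If $\Delta\le c_0$, then $\widehat r_k=\beta_kb_kz_k$ with $|\beta_k-1|\le C\Delta$.*

*(c) If $m_0$ is constant and $(\xi+1/R)\sigma_Y\le c_0P|Y-\theta_0|$, then $\widehat r_k=0$.*

*Proof.* By Chebyshev's inequality, a block average of $f$ is within $C\xi\operatorname{sd}(f)$ of $Pf$ with probability at least $3/4$. By Hoeffding's inequality, the median is within that distance except with probability $e^{-J/8}\le e^{-2L}$. Apply this to the six medians in each fold, conditionally on the predictor and the earlier parts of the fold. We work on the resulting event. Part (a) follows at once.

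For (b), $\mathcal E(g)<\tau$ forces $b_k\ne0$. The function $\widehat r_k$ is invariant under nonconstant affine maps of the predictor, so we may take $\widehat m^{(k)}=g_k$ and $b_k=1$. Drop the subscript $k$ from the pilot quantities.

For small $c_0$, both $P|z|$ and $\widehat\tau$ lie in $[0.9\tau,1.1\tau]$, and $\|y\|,\|z\|,\widehat\nu\le2\sigma_Y$. Since $x\min(x,s)\ge s(x-s/4)$ for $x,s\ge0$,
$$
B_0:=P(z\phi)\ge\widehat\tau\,(P|z|-\widehat\tau/4)\ge\tau^2/2 .
$$
Also $\|\phi\|^2\le B_0$, so $\|\phi\|\le\sqrt2B_0/\tau$. By (a),
$$
|P(y\phi)-B_0|\le|P\{(m_0-g_k)\phi\}|+C\sigma_Y\xi\|\phi\|.
$$
If $g=m_0$, the first term is at most $\mathcal E(g)\|\phi\|$. Otherwise, use $P\{(m_0-g_k)z\}=0$ to bound it by $\sigma_Y\|z-\phi\|$, and note that
$$
|z-\phi|\le(|g-\theta_0|-R\tau/2)_++|g_k-g|+|\gamma_k| .
$$
In both cases $|P(y\phi)-B_0|\le C\Delta B_0$.

The sampling errors of $\widehat A$ and $\widehat B$, and the threshold $R^2\xi\widehat\tau\widehat\nu$, are all at most $CR^2\sigma_Y\xi\tau\le C\Delta B_0$. Thus $\widehat A$ and $\widehat B$ both equal $B_0(1+O(\Delta))$, and the threshold is passed. This proves (b).

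For (c), $P(y\phi)=(\theta_0-\widehat a_k)P\phi$, so $|\widehat A|\le C\sigma_Y\xi R\widehat\tau$. Also $\widehat\nu\ge P|Y-\theta_0|/2$. For small $c_0$, the threshold is not passed. ∎

## Appendix B. Proof of Theorem 5.2

**Lemma B.1.** *The interval in (2) is always bounded and nonempty. Moreover, there is $\eta_1=\eta_1(K,\epsilon)>0$ with the following property. Let $L\ge1/\eta_1$, and let $g$ be deterministic with $V(g)\le\sigma_Y^2$. Outside an event of probability $\delta/2$, suppose that $\mathcal E(g)\le\eta_1\sigma_Y$ and that, for every $k$,*
$$
\widehat r_k=\beta_k(g_k-\theta_0)+\gamma_k',\qquad |\beta_k-1|\le\epsilon/4,\qquad |\gamma_k'|,\ |\widehat a_k-\theta_0|\le\epsilon\sigma_Y/4. \tag{10}
$$
*Then every point of the interval is within $(\sqrt{V(g)}+6\epsilon\sigma_Y)\sqrt{2L/n}$ of $\theta_0$.*

*Proof.* By (1), $T^+(s,s')+T^-(s',s)\ge0$ for all $s,s'$. By (6),
$$
T^\pm(s,s')\le\pm\sum_i x_i+\frac{(1+4\epsilon)\ell}{2s}\sum_i x_i^2+\ell s,
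$$
uniformly in $s'$. Together these show that $H^\pm$ are finite and that $H^++H^-\ge0$.

Use Lemma A.1 with $v=\sigma_Y$ and $M=3/\epsilon$, and let $\eta_1$ be the minimum of its $\eta$ and $\epsilon/4$. Let $x_I$ be the function defining the summands in group $I$. Then $\sum_I|I|Px_I=\theta_0-\widehat a$. Since $(1-\rho)n/N=\rho$,
$$
n\sum_I|I|Px_I^2=\frac1K\sum_k\big\{\rho\|y_k\|^2+(1-\rho)\|y_k-\widehat r_k\|^2\big\}\le\big(\sqrt{V(g)}+\epsilon\sigma_Y\big)^2,
$$
by (10) and Minkowski's inequality. Choose $s=(1+2\epsilon)(\sqrt{V(g)}+\epsilon\sigma_Y)/\sqrt n$, so that $(1+4\epsilon)\sum_I|I|Px_I^2\le s^2$.

For any $s'>0$, consider $a_I=(\pm\lambda x_I,\ \lambda\sqrt{s'/s}\,x_I,\ 0,\ 0)$. Both $\lambda$ and $\lambda\sqrt{s'/s}$ are at most $\ell/s\le1.5\sqrt{nL}/(\epsilon\sigma_Y)$. By (10) and $N\ge n$, this family is $M$-bounded. Its coefficients depend on the data, which is allowed because Lemma A.1 is simultaneous. We obtain
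$$
\sum_i\Psi\Big(\pm\lambda x_i,\frac{s'}s\lambda^2x_i^2\Big)\le\pm2\lambda(\theta_0-\widehat a)+\lambda\ell s+\frac{\ell^2}2 .
$$
After division by $2\lambda$, the last two terms become $\ell s/2+\ell(s+s')/4$. The terms in $s'$ therefore cancel in $T^\pm$, and
$$
H^\pm\le\pm(\theta_0-\widehat a)+(1+\epsilon)\ell s .
$$
Finally, $(1+\epsilon)^{3/2}(1+2\epsilon)\le1+4\epsilon$, and $(1+4\epsilon)(\sqrt{V(g)}+\epsilon\sigma_Y)\le\sqrt{V(g)}+6\epsilon\sigma_Y$. ∎

*Proof of Theorem 5.2.* Take $g=m_0$. Condition (4) gives $\Delta\le\eta$ and $\mathcal E(m_0)\le\eta\sigma_Y$. For small $\eta$, Lemma A.2(a,b) yields (10), and Lemma B.1 yields (5). The exceptional probability is at most $\delta/2+6Ke^{-2L}\le\delta$. ∎

## Appendix C. Proof of Theorem 5.1

Passing to the limit in the normal equations gives $Pg_*=\theta_0$ and $P\{(Y-g_*)g_*\}=0$. Hence $\|g_*-\theta_0\|\le\sigma_Y$ and $V(g_*)\le\sigma_Y^2$, and $g_*$ is the projection of $m_0$ onto $\operatorname{span}\{1,g_*\}$.

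We use the following fact twice. Let $\|\widetilde g-g_*\|=o_p(1)$ and $h=(1,\widetilde g-\theta_0)^\top$. Let $I$ be a labeled sample independent of $\widetilde g$, with $|I|\to\infty$. Conditional Markov gives $P_I(\widetilde g-g_*)^2=o_p(1)$. The law of large numbers and $g_*\in L_2$ then give
$$
P_Ihh^\top\xrightarrow{p}\operatorname{diag}(1,\operatorname{Var}g_*),\qquad P_Ih(Y-\theta_0)\xrightarrow{p}(0,\operatorname{Var}g_*)^\top,\qquad \max_{i\in I}|h(X_i)|=o_p(|I|^{1/2}). \tag{11}
$$

**Step 1: The median learner.** We claim that, for every fixed $\kappa>0$ and all large $n$,
$$
\mathbb P\{\mathcal E(g_*)>\kappa\}\le e^{-2L}. \tag{12}
$$
If $m_0$ is constant, then $\mathcal E(g_*)=0$. Otherwise $g_*$ is nonconstant.

The training blocks grow because $L=o(n)$. By (11), each of the $J$ independent fitted functions converges to $g_*$ in $L_2$, in probability. Fix $\kappa'>0$ and call a fitted function good if it is within $\kappa'$ of $g_*$. Each is bad with probability $\pi_n\to0$. Except with probability $2^J\pi_n^{J/4}$, fewer than $J/4$ are bad.

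At each $x$, at least $J/2$ fitted values are at least as far from $g_*(x)$ as their median is. At least $J/4$ of these come from good functions. So the squared error of the median is at most $4/J$ times the sum of the squared errors of the good functions. Integrating gives $\|\widehat m^{(k)}-g_*\|\le2\kappa'$.

The projection of $m_0$ onto $\operatorname{span}\{1,m\}$ is continuous in $m$ at the nonconstant function $g_*$. Since $J\ge16L$ and $\pi_n\to0$, (12) follows.

**Step 2: Part (ii).** We have $R\to\infty$ and $R^2\xi\to0$. If $g_*$ is nonconstant, the tail term in $\Delta$ vanishes by dominated convergence. Then (12) and Lemma A.2(a,b) give the hypotheses of Lemma B.1 for large $n$. If $m_0$ is constant, Lemma A.2(a,c) gives them with $\beta_k=1$ and $\gamma_k'=0$. The exceptional probability is at most $\delta/2+(6K+1)e^{-2L}\le\delta$. This proves (ii).

The same argument shows that the representation in (10) holds with probability tending to one, with
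$$
\widehat a_k\xrightarrow{p}\theta_0,\qquad\beta_k\xrightarrow{p}1,\qquad\gamma_k'\xrightarrow{p}0 . \tag{13}
$$
This conclusion and the remaining steps use only $\mathcal E(g_*)=o_p(1)$. They therefore apply to the original learner too.

**Step 3: The calibrated estimator.** Suppose $g_*$ is nonconstant. With probability tending to one, we may use the equivalent basis $h=(1,g_k-\theta_0)^\top$ in fold $k$. Put
$$
\Gamma=P_{S_k}hh^\top,\qquad d=(1-\rho)(P_{U_k}-P_{S_k})h=O_p(n^{-1/2}).
$$
Near zero, define $\varpi(u)=(G')^{-1}\{G'(1)+G''(1)u\}=1+u+o(u)$. On the ball $|\zeta|\le2|\Gamma^{-1}d|$, (11) gives $\max_{j\in S_k}|\zeta^\top h(X_j)|=o_p(1)$ uniformly. So the continuous map
$$
\zeta\mapsto\Gamma^{-1}\Big(d-P_{S_k}\big[\{\varpi(\zeta^\top h)-1-\zeta^\top h\}h\big]\Big)
$$
differs from $\Gamma^{-1}d$ by $o_p(1)|\zeta|$. With probability tending to one it maps the ball into itself, and Brouwer's theorem gives a fixed point $\zeta=\Gamma^{-1}d+o_p(n^{-1/2})$.

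The weights $\varpi(\zeta^\top h(X_j))$ are positive, feasible and stationary. By strict convexity they are the calibrated weights. By (11),
$$
P_{S_k}(\omega Y)=P_{S_k}Y+P_{S_k}\{(\omega-1)(Y-\theta_0)\}=P_{S_k}Y+d_2+o_p(n^{-1/2}).
$$
Conditional Chebyshev lets us replace $g_k$ by $g_*$ in $d_2$, with error $o_p(n^{-1/2})$.

Let $x_i^*$ be $x_i$ with $(\widehat a_k,\widehat r_k)$ replaced by $(\theta_0,g_*-\theta_0)$. Averaging over folds,
$$
\widetilde\theta-\theta_0=\sum_ix_i^*+o_p(n^{-1/2}).
$$
If $m_0$ is constant, this also holds, since the weights equal one with probability tending to one. The sum has mean zero and variance $V(g_*)/n$. Apply the central limit theorem to the two independent samples, along subsequences on which $\rho$ converges. This gives the normal limit for $\widetilde\theta$.

**Step 4: The guard is inactive.** By (13) and conditional Markov, $n\sum_i(x_i-x_i^*)^2=o_p(1)$. Hence $\widehat s^{\,2}:=\sum_ix_i^2$ satisfies $n\widehat s^{\,2}-V(g_*)=o_p(1)$.

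Put $\lambda_0=2\ell/\widehat s$ and $\Omega(x)=x^2\min(1,\lambda_0|x|)$. Since $\lambda_0/n=o_p(1)$, square integrability and the law of large numbers give $n\sum_i\Omega(x_i^*)=o_p(1)$. The inequality $\Omega(x)\le8\Omega(x^*)+4(x-x^*)^2$ then yields
$$
\lambda_0\sum_i\Omega(x_i)=o_p(\ell\widehat s). \tag{14}
$$
For $j\in\{1,3\}$, Taylor expansion and boundedness of $\Psi$ give
$$
|\Psi(x,jx^2)-2x-(j-1)x^2|\le C_\epsilon\,x^2\min(1,|x|). \tag{15}
$$

We now choose $s'$ for each $s$. In both cases $\lambda\le\lambda_0$, so (14) controls the error in (15) uniformly in $s$.

- If $s\ge\widehat s/4$, take $s'=s$. With $j=1$, we get $T^\pm(s,s')\ge\pm\sum_ix_i+\ell\widehat s\,\{\epsilon/4-o_p(1)\}$.
- If $s<\widehat s/4$, take $s'=\widehat s-s>3s$. Monotonicity of $\Psi$ in its second argument and $j=3$ give $T^\pm(s,s')\ge\pm\sum_ix_i+\ell\widehat s\,\{3/4-o_p(1)\}$.

So, with probability tending to one, the interval in (2) contains all points within $\epsilon\ell\widehat s/8$ of
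$$
\widehat a+\sum_ix_i=P_SY+\frac{1-\rho}K\sum_k\beta_k(P_{U_k}-P_{S_k})g_k=\theta_0+O_p(n^{-1/2}).
$$
Since $\ell\to\infty$ and $\widetilde\theta=\theta_0+O_p(n^{-1/2})$, it contains $\widetilde\theta$ with probability tending to one. This proves (i). ∎

## Appendix D. Proof of Theorem 5.3

### D.1 Upper bound

**The interval is nonempty.** The $Z_k^\pm$ are bounded, so $F^\pm$ are finite. Fix a fold and two slopes $b,b'$. Let $b^\circ$ be the point of the segment between them that is nearest to zero. There are $t,t',\alpha\in[0,1]$ with
$$
b^\circ=tb=t'b'=\alpha b+(1-\alpha)b'.
$$
Use the parameters $(t,\alpha)$ for $b$ and $(t',1-\alpha)$ for $b'$. Both give $c=b^\circ z_k/2$. Write $y=y_k$, $e=y-bz_k$ and $e'=y-b'z_k$. The two quadratic terms are
$$
q=c^2+(1-\alpha)\frac\sigma vy^2+\alpha\frac v\sigma e^2,\qquad q'=c^2+(1-\alpha)\frac v\sigma e'^2+\alpha\frac\sigma vy^2 .
$$
By Cauchy–Schwarz,
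$$
\sqrt{qq'}\ge c^2+(1-\alpha)ye'+\alpha ye=c^2+y(y-2c)=(y-c)^2 .
$$
Applying (1) to every labeled and unlabeled term gives $Z_k^+(b;t,\alpha)+Z_k^-(b';t',1-\alpha)\ge0$. Since $b$ and $b'$ were arbitrary, $F^++F^-\ge0$.

**The interval is near $\theta_0$.** Work on the events of Lemma A.2 and of Lemma A.1, the latter for the groups $S_k,U_k'$. Together they have probability at least $1-\delta$. Suppose $\mathcal E(g)\le\eta v$.

In fold $k$, take $b=b_k$ and any $(t,\alpha)$, which may vary with $k$. Write $y=y_k$ and $r=b_kz_k$. The labeled and unlabeled terms of $Z_k^\pm$ equal $\psi(a_I)$ for
$$
a_{S_k}=\lambda\Big(\pm(y-c),\ c,\ \sqrt{(1-\alpha)\sigma/v}\;y,\ \sqrt{\alpha v/\sigma}\,(y-r)\Big),\qquad a_{U_k'}=\lambda(\pm c,\ c,\ 0,\ 0).
$$
By Lemma A.2(a) and $\lambda v\le\xi$, this family is $M$-bounded with $M=2\sqrt{v/\sigma}$ once $\eta$ is small. Direct expansion gives
$$
\lambda^{-2}\big(|a_{S_k}|^2+|a_{U_k'}|^2\big)=y^2-tr(y-tr)+(1-\alpha)\frac\sigma vy^2+\alpha\frac v\sigma(y-r)^2 . \tag{16}
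$$
Lemma A.2(a) and the orthogonality of $Y-g_k$ to $W_k$ give
$$
\begin{aligned}
Py^2&\le v^2+Cv^2\xi^2,\\
P\{r(y-tr)\}&\ge(1-t)\|g_k-\theta_0\|^2-Cv^2\xi^2\ \ge\ -Cv^2\xi^2,\\
P(y-r)^2&\le(\sigma+\eta v)^2+Cv^2\xi^2 .
\end{aligned}
$$
Since $\xi^2\le\eta$, the mean of (16) is at most $(1+\epsilon)v(v+\sigma)$ for small $\eta$. Now use $n\lambda^2v(v+\sigma)=L$ in Lemma A.1:
$$
\sum_k\sup_{t,\alpha}Z_k^\pm(b_k;t,\alpha)\le\pm2n\lambda(\theta_0-\widehat a)+(1+\epsilon)(2+4\epsilon)L .
$$
Because $L/(n\lambda)=r_*$, this gives $F^\pm\le\pm(\theta_0-\widehat a)+(1+4\epsilon)r_*$. Every point of the interval in (3) is therefore within $(1+4\epsilon)r_*$ of $\theta_0$. ∎

### D.2 Lower bound

Suppose first that $\sigma<v$. Write $\sigma=v\cos\varphi$ with $0<\varphi<\pi/2$, and set
$$
p=\frac{(1-\epsilon)L}{n(1-\cos\varphi)},
$$
which is small when $\eta$ is small. Under both laws $P_\pm$, let $X\sim\operatorname{Bernoulli}(p)$, and let $Y=0$ when $X=0$. When $X=1$, let $Y=v/\sqrt p$ with probability $(1\pm\sin\varphi)/2$, and $Y=-v/\sqrt p$ otherwise.

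Then $\mathbb EY^2=v^2$, $\|Y-m_0\|=\sigma$, and $m_0$ is linear in $x$. The two means are
$$
\theta_\pm=\pm v\sqrt p\,\sin\varphi=\pm\sqrt{1-\epsilon}\;r_* .
$$
Also $\tau(m_0)=2(1-p)|\theta_\pm|\ge v\sqrt{L/n}$, as used in Section 5.3.

The unlabeled data have the same law in both cases. Let $f_\pm$ be the mass functions of one labeled pair. Their affinity is
$$
\mathcal A=\sum\sqrt{f_+f_-}=1-p(1-\cos\varphi)=1-(1-\epsilon)L/n .
$$
Under the law $\sqrt{f_+f_-}/\mathcal A$, the variable $\log(f_+/f_-)$ is symmetric, with second moment at most $C_\varphi p$. Let $\Lambda$ be a sum of $n$ independent copies, so that $\mathbb E|\Lambda|\le C_\varphi\sqrt L$. By Jensen's inequality,
$$
\sum\min(f_+^{\otimes n},f_-^{\otimes n})=\mathcal A^n\,\mathbb Ee^{-|\Lambda|/2}\ge\exp\big\{-(1-\epsilon)L-L^2/n-C_\varphi\sqrt L\big\}>2\delta
$$
for small $\eta$. Hence every estimator satisfies $\mathbb P_+(\widehat\theta\le0)+\mathbb P_-(\widehat\theta>0)>2\delta$. Under one of the two laws, its error is at least $\sqrt{1-\epsilon}\,r_*$ with probability greater than $\delta$.

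If $\sigma=v$, apply the construction with $(1-\epsilon)v$ in place of $\sigma$. The error is then at least $\sqrt{(1-\epsilon)(1-\epsilon/2)}\,r_*\ge(1-\epsilon)r_*$. ∎

## Appendix E. Proof of Proposition 5.4

**(i)** Put $V=\rho v^2+(1-\rho)\sigma^2$ and $u=r/V$. Under $P_\pm$, take independent variables
$$
X\sim\mathcal N\big(\pm u\rho(v^2-\sigma^2),\ v^2-\sigma^2\big),\qquad Y-X\sim\mathcal N(\pm u\sigma^2,\ \sigma^2).
$$
The means of $Y$ are $\pm r$. The two laws of the full data are Gaussian with a common covariance, at Mahalanobis distance
$$
2u\big\{(n+N)\rho^2(v^2-\sigma^2)+n\sigma^2\big\}^{1/2}=2r\sqrt{n/V}.
$$
The two error probabilities of any test therefore sum to at least $2\Phi(-r\sqrt{n/V})>2\delta$. Apply this to the sign of $\widehat\theta$.

**(ii)** Let $X\sim\operatorname{Bernoulli}(1/2)$, $\widehat m(x)=x$ and $Y=X+e$. Here $e$ is symmetric and independent of $X$, with $\mathbb P(|e|>t)=t^{-3}$ for $t\ge1$.

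MEC has the form $n^{-1}\sum_j\omega_jY_j$, where the weights depend only on the covariates and average to one. Some weight $\omega_j$ is therefore at least one. Condition on the covariates and on all noise variables except $e_j$. By symmetry of $e_j$, the error exceeds $r$ with probability at least $\tfrac12\mathbb P(|e_j|>nr)=\tfrac12(nr)^{-3}$. ∎
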